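# BILEVEL FISHERY REGULATION WITHOUT SUBSIDIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fishery regulation problem of Clarke and Munro in the finite horizon form given by Ye. A state sets unit taxes on catch and effort, and a fleet responds by solving an optimal control problem. The known solution collects all the rent in excess of the fleet's opportunity cost, but its effort tax is negative. We ask how much can be collected when subsidies are forbidden. Assume strictly concave growth, an initial stock not above the carrying capacity, and a common discount rate. Then a constant catch tax always collects at least $1/e$ of the unrestricted optimum, and a time-dependent catch tax at least $1/2$. Neither constant can be improved, even with the help of a nonnegative effort tax of the same kind. The first bound rests on a structural theorem: the lower-level value function is jointly log-concave in the price, the horizon, and suitable coordinates for cost, capacity, and stock. It follows that the bound $1/e$ persists in expectation when the fleet's data are private and log-concavely distributed in such coordinates.

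**Key words.** bilevel dynamic optimization, value function, log-concavity, optimal harvesting, principal-agent problem

## 1. Introduction

Consider a coastal state (the leader) that admits a foreign fleet (the follower) to a fishery for the period $[0,T]$. The state announces a tax $n$ per unit of catch and a tax $m$ per unit of effort. The fleet then chooses its effort $E(\cdot)$ by solving

$$
\begin{aligned}
P_2(n,m)\qquad \max\ &\int_0^T e^{-\delta t}\,[(p_0-n)qx(t)-(c_0+m)]\,E(t)\,dt,\\
\text{s.t. }\ &\dot x(t)=F(x(t))-qE(t)x(t)\quad\text{a.e.},\\
&x(0)=x_0,\quad x(T)\ge\tilde x,\quad E(t)\in[0,E_{\max}]\quad\text{a.e.}
\end{aligned}
$$

Here $x$ is the stock, $F$ its natural growth, $p_0$ the price, $c_0$ the cost of effort, and $q$ the catchability. Let $V(n,m)$ be the value of this problem, and call $V_0=V(0,0)$ the *rent*. The fleet can earn $L$ elsewhere. Given a set $Z$ of permitted taxes, the state solves

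$$
\begin{aligned}
P_1\qquad \max\ &\int_0^T e^{-\delta t}\,[nqx(t)+m]\,E(t)\,dt\\
&\text{over }(n,m)\in Z\text{ with }V(n,m)\ge L\text{ and all optimal pairs }(x,E)\text{ of }P_2(n,m).
\end{aligned}
$$

The model is due to Clarke and Munro [4]. Ye [12, §5] used the version above to illustrate her necessary conditions for bilevel dynamic optimization. For $Z=\mathbb R^2$ the solution found there is

$$n=\rho p_0,\qquad m=-\rho c_0,\qquad \rho=1-L/V_0 .$$

It yields $V_0-L$. No scheme can yield more, since the two objectives add up to the untaxed profit. This solution, however, has the state reimburse the fraction $\rho$ of a foreign fleet's operating costs, and it requires the state to know those costs.

Our aim is to determine how much of $V_0-L$ is guaranteed when $n$ and $m$ must be nonnegative. That restricted taxes leave an incentive gap belongs to the principal-agent analysis of [4], but we know of no uniform bound on the size of the gap. Later work on taxing renewable resources, such as Rokhlin and Usov [11] and Kharroubi, Lim, and Mastrolia [8], constructs taxes or contracts in other harvesting models.

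General contract theory gives no such bound either. A catch tax is a linear contract. Dütting, Roughgarden, and Talgam-Cohen [6] showed that linear contracts can lose a factor equal to the number of the agent's actions, and our follower has a continuum of them. Alon, Dütting, Li, and Talgam-Cohen [1] recover constant factors when the principal is sufficiently uncertain about a scalar cost, a hypothesis that excludes known data. In monopoly pricing, $1/e$ and $1/2$ are the familiar ratios of revenue to surplus for log-concave and for concave demand (see [2], [5]). There the curvature is assumed. Here the relevant curve is produced by a control problem with bang and singular arcs, and its curvature has to be proved.

We work under the following assumptions.

**(A1)** $F\in C^1[0,\bar x]$ is strictly concave, $F(0)=F(\bar x)=0$, and $\delta\ge0$.

**(A2)** The numbers $p_0,c_0,q,E_{\max},T$ are positive, $0<x_0\le\bar x$, $\tilde x\ge0$, and $0\le L<V_0$.

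Put $\ell=L/V_0$. Let $R_c$ be the supremum in $P_1$ for $Z=\mathbb R_+^2$. Let $R_t$ be the supremum when $n$ and $m$ are nonnegative bounded measurable functions of time, announced in advance. We prove that

$$R_c\ge\psi(\ell)V_0,\qquad R_t\ge\chi(\ell)V_0,$$

where

$$
\psi(\ell)=\max_{\ell\le u\le1}u\log\frac1u\ \ge\ \frac{1-\ell}{e},\qquad
\chi(\ell)=\max_{\ell\le u\le1}2(\sqrt u-u)\ \ge\ \frac{1-\ell}{2}.
$$

The maxima occur at $u=\max\{\ell,1/e\}$ and $u=\max\{\ell,1/4\}$, respectively. Both bounds are achieved with $m=0$, whichever optimal response the fleet selects. The functions $\psi$ and $\chi$ are best possible for every $\ell\in[0,1)$ and every $F$ satisfying (A1).

The main step is to show that the value function, which is convex in the price for trivial reasons, is also log-concave. We match two harvest plans at equal fractions of their cumulative profit, as in the transport proof of the one-dimensional Prékopa–Leindler inequality (see Gardner [7]). The difficulty is that the interpolated plan must obey the dynamics and the effort bound. It does so if the stock is measured by the time needed to grow to it. The passage from log-concavity to the constant $1/e$ is then the standard argument from monopoly pricing.

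Section 2 collects background facts. In §3 we prove log-concavity for a general class of harvesting costs. Constant taxes, with known and with private data, are treated in §4. In §5 we treat time-dependent taxes and show by examples that the bound for constant taxes needs both the catch tax and a shape condition on $F$.

## 2. Background

A nonnegative function $f$ on a convex set is *log-concave* if

$$f(\theta_1z_1+\theta_2z_2)\ge f(z_1)^{\theta_1}f(z_2)^{\theta_2}$$

whenever $\theta_1,\theta_2>0$ and $\theta_1+\theta_2=1$. A random vector is log-concave if it has a log-concave density on some affine subspace, possibly a single point. Such a vector has a finite mean. We write $x^0(\cdot)$ for the unfished trajectory starting at $x_0$.

**PROPOSITION 2.1.** (a) *Let $f:\mathbb R\to[0,\infty)$ be convex and log-concave. On the interval $\{f>0\}$ it has a locally Lipschitz derivative, and for $y,z$ in this interval,*

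$$(z-y)f'(y)\ge f(y)\log\frac{f(z)}{f(y)}.\tag{1}$$

(b) (Prékopa [9]) *If $f(n,\zeta)$ is jointly log-concave, $\zeta$ is a log-concave random vector, and $\mathbb E f(n,\zeta)$ is finite for all $n$, then this expectation is log-concave in $n$.*

(c) (Rockafellar [10, Thm. 25.7]) *If differentiable concave functions converge pointwise on an open interval to a differentiable function, then their derivatives converge to its derivative.*

(d) *If $G$ is an indefinite integral of a finite, integrable Borel function $g$, and $s$ is nondecreasing and Lipschitz, then $G\circ s$ is absolutely continuous with derivative $g(s)\dot s$ a.e.*

(e) *Let $h\ge0$ be integrable. Let $y:[0,T]\to(0,\bar x]$ be absolutely continuous, with $\dot y\le F(y)-h$ a.e. and $y(0)\le x_0$. Then the solution of $\dot x=F(x)-h$, $x(0)=x_0$, exists on $[0,T]$ and satisfies $y\le x\le x^0$.*

Part (d) is the change of variables formula, and (e) is the scalar comparison theorem. For (a), convexity gives $f'_-\le f'_+$, and concavity of $\log f$ gives the reverse inequality. Thus $f$ is differentiable, and (1) is the tangent inequality for $\log f$. For $y<z$ the same two properties give

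$$0\le f'(z)-f'(y)\le \frac{f'(y)}{f(y)}\,[f(z)-f(y)].$$

Problem $P_2$ is affine in $E$, so it has a solution by weak compactness, also for time-dependent taxes. It is convenient to use the catch rate $h=qEx$ as the control. We call $h$ *admissible* if its trajectory satisfies $0\le h\le qE_{\max}x$ and $x(T)\ge\tilde x$. The fleet's profit is then

$$\int_0^Te^{-\delta t}\Big[p_0-n-\frac{c_0+m}{qx}\Big]h\,dt,$$

and we call the bracket the *margin*. By (e), lowering an admissible catch rate pointwise preserves admissibility and does not lower the stock. Consequently, when $m\ge0$, an optimal response has nonnegative margin a.e. on $\{h>0\}$.

## 3. Log-concavity of the value function

In this section the cost per unit of catch, at stock $x$ and catch rate $h>0$, is $K(\log x,\log h,\omega)$. Here $\omega\in\mathbb R^d$ is a parameter, and we assume:

**(A3)** $K:\mathbb R\times\mathbb R\times\mathbb R^d\to[0,+\infty]$ is convex and lower semicontinuous, nonincreasing in its first argument, and nondecreasing in its second.

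A *plan* is an integrable $h\ge0$ for which $\dot x=F(x)-h$, $x(0)=x_0$, has a positive solution on $[0,T]$ with $x(T)\ge\tilde x$. Its profit at the price $p\in\mathbb R$ is

$$\int_{\{h>0\}}e^{-\delta t}\,[p-K(\log x,\log h,\omega)]\,h\,dt .$$

Let $W$ be the supremum of the profits, with $W=0$ if there is no plan. If there is a plan, then $h=0$ is one. Every plan satisfies $\int_0^Th\,dt\le\bar x+T\max F$, so

$$0\le W\le(\bar x+T\max F)\,p_+ .\tag{2}$$

For $c_0+m>0$, problem $P_2(n,m)$ is the case

$$
K(\xi,\eta,\omega)=\begin{cases}e^{\omega_1-\xi}&\text{if }\eta\le\xi+\omega_2,\\+\infty&\text{otherwise,}\end{cases}
\qquad p=p_0-n,\quad \omega=\Big(\log\frac{c_0+m}{q},\ \log (qE_{\max})\Big).
\tag{3}
$$

Assumption (A3) also covers unit costs $\sum_jc_jh^{\alpha_j}x^{-\beta_j}$ with $\alpha_j,\beta_j\ge0$ and $\omega_j=\log c_j$. These include quadratic effort costs and Cobb–Douglas catch functions with nonincreasing returns to effort.

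Define the *growth time*

$$\tau(x)=\int_{\bar x/2}^x\frac{d\xi}{F(\xi)} .$$

Since $F$ is Lipschitz and vanishes at $0$ and $\bar x$, this is an increasing diffeomorphism of $(0,\bar x)$ onto $\mathbb R$. Let $X$ be its inverse.

**THEOREM 3.1.** *Assume (A1) and (A3). For $T>0$ and $x_0,\tilde x\in(0,\bar x)$, the value $W$ is a log-concave function of*

$$(p,\ \omega,\ T,\ \tau(x_0),\ \tau(\tilde x)).$$

*If $x_0=\bar x$, or $\tilde x=0$, or both, then $W$ is log-concave in the remaining variables.*

The proof needs two lemmas. Fix $\theta_1,\theta_2>0$ with sum one, and write $\langle a_i\rangle=a_1^{\theta_1}a_2^{\theta_2}$ for the geometric mean.

**LEMMA 3.2.** *If $x_1,x_2\in(0,\bar x)$ and $y=X(\theta_1\tau(x_1)+\theta_2\tau(x_2))$, then $y\ge\langle x_i\rangle$ and $F(y)\ge\langle F(x_i)\rangle$.*

*Proof.* Since $X'=F(X)$, the functions $\log X$ and $\log F(X)$ have derivatives $F(X)/X$ and $F'(X)$. Both derivatives decrease by (A1), so both functions are concave. ∎

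**LEMMA 3.3.** *Let $\Gamma_i:[0,T_i]\to[0,1]$, $i=1,2$, be continuous, nondecreasing, and onto. Put $T=\theta_1T_1+\theta_2T_2$. There are nondecreasing Lipschitz maps $t_i$ of $[0,T]$ onto $[0,T_i]$ such that*

$$\theta_1t_1(t)+\theta_2t_2(t)=t,\qquad \Gamma_1(t_1(t))=\Gamma_2(t_2(t)).$$

*Proof.* Suppose first that both $\Gamma_i$ increase strictly. Let $S$ be the inverse of $\theta_1\Gamma_1^{-1}+\theta_2\Gamma_2^{-1}$, and take $t_i=\Gamma_i^{-1}\circ S$. The first identity and monotonicity show that $t_i$ has Lipschitz constant at most $1/\theta_i$. In general, apply this construction to $(1-\varepsilon)\Gamma_i(t)+\varepsilon t/T_i$ and let $\varepsilon\downarrow0$, using the Arzelà–Ascoli theorem. ∎

*Proof of Theorem 3.1.* Take two parameter vectors, indexed by $i=1,2$, at which $W>0$. The parameters $p,\omega,T,x_0,\tilde x$ will refer to their convex combination in the stated coordinates. Let $h_i$ be plans with positive profit, represented by finite Borel functions. Their trajectories $x_i$ lie in a compact subset of $(0,\bar x)$.

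*Step 1. The interpolated plan.* Set $\mu_i=[p_i-K(\log x_i,\log h_i,\omega_i)]_+$ where $h_i>0$, and $\mu_i=0$ elsewhere. Put

$$v_i=\int_0^{T_i}e^{-\delta s}\mu_ih_i\,ds,\qquad \Gamma_i(t)=\frac1{v_i}\int_0^te^{-\delta s}\mu_ih_i\,ds .$$

The number $v_i$ is finite and is at least the profit of $h_i$. It therefore suffices to find a plan with profit at least $\langle v_i\rangle$.

Take $t_i$ from Lemma 3.3, and let $S=\Gamma_1\circ t_1=\Gamma_2\circ t_2$. From now on $x_i,h_i,\mu_i$ are evaluated at $t_i(t)$. By Proposition 2.1(d),

$$v_i\dot S=e^{-\delta t_i}\mu_ih_i\dot t_i,\qquad \theta_1\dot t_1+\theta_2\dot t_2=1\qquad\text{a.e.}\tag{4}$$

Thus $\mu_i,h_i,\dot t_i$ are positive a.e. on $D=\{\dot S>0\}$. Define

$$y=X\big(\theta_1\tau(x_1)+\theta_2\tau(x_2)\big),\qquad h=\langle h_i\dot t_i\rangle\,\mathbf 1_D .$$

The function $h$ is integrable because $h\le\sum_i\theta_ih_i\dot t_i$.

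*Step 2. Feasibility.* In its own time, $\tau(x_i)$ has derivative $1-h_i/F(x_i)$. Hence $y$ is absolutely continuous. By (4), the arithmetic-geometric mean inequality, and Lemma 3.2,

$$
\dot y=F(y)\Big(1-\sum_i\theta_i\frac{h_i\dot t_i}{F(x_i)}\Big)
\le F(y)-\frac{F(y)}{\langle F(x_i)\rangle}\langle h_i\dot t_i\rangle\le F(y)-h .
$$

Moreover, $y(0)=x_0$ and $y(T)\ge\tilde x$. By Proposition 2.1(e), $h$ is a plan and its trajectory satisfies $x\ge y$.

*Step 3. Profit.* We have $\langle\dot t_i\rangle\le1$ by (4). Therefore, a.e. on $D$,

$$\log x\ge\sum_i\theta_i\log x_i,\qquad \log h\le\sum_i\theta_i\log h_i .$$

The monotonicity and convexity in (A3) now give

$$p-K(\log x,\log h,\omega)\ge\sum_i\theta_i\mu_i\ge\langle\mu_i\rangle .$$

Since $e^{-\delta t}=\langle e^{-\delta t_i}\rangle$, it follows from (4) that

$$e^{-\delta t}[p-K(\log x,\log h,\omega)]h\ \ge\ \langle e^{-\delta t_i}\mu_ih_i\dot t_i\rangle=\langle v_i\rangle\dot S\quad\text{a.e. on }D.$$

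As $\int_D\dot S\,dt=1$, the profit of $h$ is at least $\langle v_i\rangle$.

*Step 4. The boundary cases.* If $\tilde x=0$, the same proof applies without the terminal condition. For $x_0=\bar x$, we show that $W$ is the limit of its values as $x_0\uparrow\bar x$. This suffices, because pointwise limits preserve log-concavity.

By comparison, $W$ is nondecreasing in $x_0$. Let $h$ be a plan from $\bar x$ with positive profit and trajectory $x$. Let $t_*<T$ be the last time at which $\int_0^th=0$. For $t'\in(t_*,T)$ we have $x(t')<\bar x$. The unfished trajectory from any point of $(x(t'),\bar x)$ meets $x$ before time $t'$. Waiting until that meeting and then following $h$ gives a plan that loses at most $p\int_0^{t'}h$. This loss tends to zero as $t'\downarrow t_*$. ∎

Now fix all parameters except the price, and write $H=\int_0^Te^{-\delta t}h\,dt$ for the discounted catch.

**COROLLARY 3.4.** *Assume (A1) and (A3). The function $W(p)$ is convex and nondecreasing, with $W(0)=0$. It has a locally Lipschitz derivative on $\{W>0\}$. If $W(p)>0$, then every optimal plan at the price $p$ has $H=W'(p)$, and*

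$$(p_0-p)W'(p)\ge W(p)\log\frac{W(p_0)}{W(p)}\qquad\text{for all }p_0\ge p.\tag{5}$$

*Proof.* The function $W$ is a supremum of affine functions with slopes $H\ge0$, and it satisfies (2). The slope of an optimal plan is a subgradient. Apply Theorem 3.1 and Proposition 2.1(a). ∎

*Remark 3.1.* The sensitivity analysis in [12, §3] concerns Lipschitz continuity of a general value function under a condition on abnormal multipliers. For the present class, Corollary 3.4 gives one more derivative in the price on $\{W>0\}$, with no condition on multipliers.

## 4. Revenue of constant taxes

We return to problem $P_1$ and write $W(p)=V(p_0-p,0)$.

**THEOREM 4.1.** *Assume (A1) and (A2).*

(a) *There is a unique $n\in(0,p_0)$ with $V(n,0)=\max\{L,V_0/e\}$. Every optimal response to $(n,0)$ pays the state at least $\psi(\ell)V_0$. In particular, $R_c\ge(V_0-L)/e$.*

(b) *Fix $\ell\in[0,1)$ and all data other than $\delta$ and $L$. Suppose that $\tilde x<x^0(T)$ and*

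$$x_0<\frac{c_0}{qp_0}<x^0(T).$$

*With $L=\ell V_0$, the ratio $R_c/V_0$ tends to $\psi(\ell)$ as $\delta\to\infty$.*

Thus the bound is approached by a depleted stock that recovers slowly compared with the discount rate. For part (b) we need to know that a positive effort tax does not help.

**LEMMA 4.2.** $R_c=\sup\{(p_0-p)W'(p):\ p\le p_0,\ W(p)>0,\ W(p)\ge L\}$.

*Proof.* By Corollary 3.4, each number on the right is the revenue of a feasible tax $(p_0-p,0)$.

Conversely, let $(n,m)\ge0$ be feasible, and take an optimal response with discounted catch $H$ and tax payment $R$. Put $\beta=(c_0+m)/c_0\ge1$ and $p=(p_0-n)/\beta\le p_0$. The response is also optimal at price $p$ and effort cost $c_0$, and

$$W(p)\le\beta W(p)=V(n,m)\le V_0 .$$

Its untaxed profit is $R+V(n,m)=W(p)+(p_0-p)H$. For $p'\in[p,p_0]$ with $W(p')>0$, convexity gives $W(p)+(p'-p)H\le W(p')$ and $H\le W'(p')$. Hence

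$$R+V(n,m)\le W(p')+(p_0-p')W'(p').$$

If $V(n,m)>0$, choose $p'$ with $W(p')=V(n,m)$. Otherwise $L=0$, and we let $W(p')\downarrow0$. ∎

*Proof of Theorem 4.1.* (a) The convex function $W$ vanishes at $0$, so it increases strictly where it is positive. Put $u=\max\{\ell,1/e\}$. There is exactly one $p\in(0,p_0)$ with $W(p)=uV_0$. By Corollary 3.4, every optimal response to the tax $n=p_0-p$ pays

$$(p_0-p)W'(p)\ge V_0\,u\log(1/u)=\psi(\ell)V_0 .$$

(b) For $p$ in a small open interval $I$ around $p_0$, the unfished stock reaches $c_0/(qp)$ at the time

$$\sigma(p)=\tau\big(c_0/(qp)\big)-\tau(x_0)\in(0,T).$$

The function $\sigma$ is $C^1$, with $\sigma'<0$. Before time $\sigma(p)$ every trajectory has negative margin, so

$$W(p)\le pqE_{\max}\bar xT\,e^{-\delta\sigma(p)}.$$

On the other hand, let $\sigma(p)<s'<s<T$. A sufficiently small constant effort on $[s',s]$, with no effort elsewhere, is admissible and has positive margin there. It earns at least $Ce^{-\delta s}$, where $C>0$ is independent of $\delta$.

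Writing $g=\log W$, we conclude that $g/\delta\to-\sigma$ on $I$. By Theorem 3.1 and Proposition 2.1(c), also $g'/\delta\to-\sigma'$ on $I$.

Given $\varepsilon>0$, choose $p_1<p_0$ in $I$ with $\sigma'(p_1)/\sigma'(p_0)<1+\varepsilon$. For large $\delta$ we have $g'(p_1)\le(1+\varepsilon)g'(p_0)$. For $p\in[p_1,p_0]$, concavity of $g$ then yields

$$(p_0-p)g'(p)\le(1+\varepsilon)(p_0-p)g'(p_0)\le(1+\varepsilon)[g(p_0)-g(p)].$$

If also $W(p)\ge L$, multiplication by $W(p)$ gives $(p_0-p)W'(p)\le(1+\varepsilon)\psi(\ell)V_0$.

For $p<p_1$ with $W(p)>0$, convexity gives

$$(p_0-p)W'(p)\le p_0\,g'(p_1)W(p_1)=o(V_0),$$

because $g'(p_1)=O(\delta)$ while $W(p_1)/V_0$ decays exponentially in $\delta$. Lemma 4.2 and part (a) complete the proof. ∎

*Remark 4.1.* Part (a) used only Corollary 3.4. It therefore holds for every cost satisfying (A3), for any optimal response that exists.

So far we have used log-concavity only in the price. The joint statement in Theorem 3.1 lets the state do without knowledge of the fleet's data. Fix $F,\delta,T$, and $\tilde x\in[0,\bar x)$. Suppose that

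$$\zeta=\big(p_0,\ \log c_0,\ \log q,\ \log E_{\max},\ \tau(x_0),\ \log L\big)$$

is known to the fleet, while the state knows only its distribution. We also allow $x_0\equiv\bar x$ or $L\equiv0$, in which case the corresponding coordinate is omitted. Set $V=0$ when no control is admissible. The fleet enters if $V(n,0)>L$, stays out if $V(n,0)<L$, and may do either in a tie.

A fully informed state that could pay subsidies would expect to collect $\mathbb E(V_0-L)_+$.

**THEOREM 4.3.** *Assume (A1), and let $\zeta$ be a log-concave random vector. There is a constant catch tax $n\ge0$, independent of the realization of $\zeta$, whose expected revenue is at least $e^{-1}\,\mathbb E(V_0-L)_+$.*

*Proof.* By Theorem 3.1 and (3), $V(n,0)$ is log-concave in $(n,\zeta)$. The function

$$\log(e^a-e^b)=a+\log(1-e^{b-a})$$

is concave on $\{a>b\}$ and increasing in $a$. Hence $f(n,\zeta)=(V(n,0)-L)_+$ is jointly log-concave. It is also convex in $n$.

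By (2) and dominated convergence, $U(n)=\mathbb Ef(n,\zeta)$ is finite on $\mathbb R$ and tends to zero as $n\to\infty$. It is convex, and it is log-concave by Proposition 2.1(b). We may assume $U(0)>0$ and choose $n>0$ with $U(n)=U(0)/e$.

Let $H_n(\zeta)$ be the fleet's discounted catch if $V(n,0)>L$, and zero otherwise. Entry in a tie can only add revenue. By Corollary 3.4, $-H_n(\zeta)$ is the right derivative of $f(\cdot,\zeta)$ at $n$. The difference quotients are bounded by $\bar x+T\max F$, so $\mathbb EH_n=-U'(n)$. Inequality (1) now gives

$$n\,\mathbb EH_n=-nU'(n)\ge U(n)\log\frac{U(0)}{U(n)}=\frac{U(0)}e .\qquad∎$$

For example, cost, catchability, capacity, and opportunity cost may be jointly lognormal with arbitrary correlations.

## 5. Time-dependent taxes and examples

We now let the leader's decision be a function of time. Rescaling effort, we take $q=1$, and we write $d\nu=e^{-\delta t}dt$ on $[0,T]$.

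**THEOREM 5.1.** *Assume (A1) and (A2).*

(a) *There is a continuous catch tax $n(\cdot)\ge0$ with $V(n,0)\ge L$ whose optimal response is unique and pays at least $\chi(\ell)V_0$. In particular, $R_t\ge(V_0-L)/2$.*

(b) *Fix $\ell\in[0,1)$ and all data other than $p_0$ and $L$, with $x_0=\bar x>\tilde x$. With $L=\ell V_0$, the ratio $R_t/V_0$ tends to $\chi(\ell)$ as $p_0\downarrow c_0/\bar x$.*

For an admissible $h$ with trajectory $x$, let $C(h)=c_0\int (h/x)\,d\nu$ be its cost. The following lemma shows that any admissible catch rate becomes the fleet's unique optimum when the net price equals its marginal cost. Pricing by the shadow value of the stock is classical (see Clark [3]). The proof of global optimality uses Volterra's function $r-1-\log r$.

**LEMMA 5.2.** *Let $\hat h$ be admissible, with trajectory $\hat x$. Define $\pi=c_0/\hat x+\lambda$, where*

$$-\dot\lambda=(F'(\hat x)-\delta)\lambda+c_0\hat h/\hat x^2,\qquad\lambda(T)=0.\tag{6}$$

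*The derivative of $C$ at $\hat h$ in a feasible direction $k$ is $\int\pi k\,d\nu$. For every admissible $h\ne\hat h$,*

$$C(h)>C(\hat h)+\int\pi\,(h-\hat h)\,d\nu .\tag{7}$$

*Proof.* The derivative of the trajectory in the direction $k$ is $-w$, where $\dot w=F'(\hat x)w+k$ and $w(0)=0$. Integrating the derivative of $e^{-\delta t}\lambda w$ gives

$$\int c_0\hat hw/\hat x^2\,d\nu=\int\lambda k\,d\nu ,$$

which proves the first assertion.

For the second, put $r=x/\hat x$, $E=h/x$, and $\hat E=\hat h/\hat x$. By (6), $\lambda\ge0$. Concavity of $F$ and integration by parts give

$$
\int\lambda(h-\hat h)\,d\nu\le\int\lambda\Big[F'(\hat x)(x-\hat x)-\frac d{dt}(x-\hat x)\Big]d\nu=-c_0\int\hat E\,(r-1)\,d\nu .
$$

Also,

$$C(h)-C(\hat h)-\int\frac{c_0}{\hat x}(h-\hat h)\,d\nu=-c_0\int E\,(r-1)\,d\nu .$$

The left side of (7) therefore exceeds the right side by at least $c_0\int(r-1)(\hat E-E)\,d\nu$.

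Let $\Phi=r-1-\log r\ge0$. The state equations imply

$$(r-1)(\hat E-E)=\dot\Phi+(r-1)\Big[\frac{F(\hat x)}{\hat x}-\frac{F(x)}x\Big].$$

Since $\Phi(0)=0$, we have $\int\dot\Phi\,d\nu=e^{-\delta T}\Phi(T)+\delta\int\Phi\,d\nu\ge0$. The other term is positive wherever $x\ne\hat x$, because $F(x)/x$ decreases strictly. ∎

We shall also scale catch rates. If $h$ is admissible and $0\le s\le1$, then $sh$ is admissible; denote its trajectory by $x^s$. It is $C^1$ in $s$. By Proposition 2.1(e) and the concavity of $F$, it is nonincreasing and concave in $s$. Consequently,

$$s\mapsto1/x^s(t)\ \text{ is nondecreasing and convex.}\tag{8}$$

*Proof of Theorem 5.1.* (a) Let $h^*$ solve the untaxed problem. Let $x^s,\lambda^s,\pi^s$ correspond to $\hat h=sh^*$.

*Step 1. A nonnegative tax implements $sh^*$.* We may lower $h^*$ proportionally on any measurable set. Its optimality and the derivative formula in Lemma 5.2 therefore give $\pi^1\le p_0$ a.e. on $\{h^*>0\}$. By (6),

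$$\lambda^s(t)=\int_t^T\frac{c_0sh^*(t')}{x^s(t')^2}\exp\Big(\int_t^{t'}\big[F'(x^s)-\delta\big]\Big)dt' ,$$

which is nondecreasing in $s$. Hence $\pi^s\le\pi^1$.

Put $n^s=(p_0-\pi^s)_+$. The net price $p_0-n^s$ is at most $\pi^s$ everywhere and equals $\pi^s$ a.e. on $\{h^*>0\}$. By (7), $sh^*$ is the unique optimal response to $(n^s,0)$.

*Step 2. The choice of $s$.* Define

$$A(s)=\int\Big(p_0-\frac{c_0}{x^s}\Big)h^*\,d\nu .$$

This function is $C^1$, it is concave by (8), and $A(1)=V_0$. The untaxed profit of $sh^*$ is $sA(s)$. By Lemma 5.2, the fleet's profit under $n^s$ is

$$B(s)=s\frac d{ds}C(sh^*)-C(sh^*)=-s^2A'(s).$$

Let $u=\max\{\ell,1/4\}$. If $B(1)\ge uV_0$, choose $s\in(0,1]$ with $B(s)=uV_0$. Concavity gives $A(s)\ge V_0-(1-s)A'(s)$. The revenue is therefore

$$sA(s)-B(s)\ge V_0\Big(s+\frac us-2u\Big)\ge2(\sqrt u-u)V_0=\chi(\ell)V_0 .$$

If $B(1)<uV_0$, choose $\alpha\in(0,1)$ with $(1-\alpha)V_0+\alpha B(1)=uV_0$. The catch rate $h^*$ is optimal for the tax $0$ and uniquely optimal for $n^1$, so it is uniquely optimal for $\alpha n^1$. Under this tax the fleet earns $uV_0$, and the state earns $(1-u)V_0\ge2(\sqrt u-u)V_0$.

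(b) Write $p_0=c_0/\bar x+\varepsilon$. The untaxed profit of an admissible $h$ is $\varepsilon H-Q$, where

$$H=\int h\,d\nu,\qquad Q=c_0\int\Big(\frac1x-\frac1{\bar x}\Big)h\,d\nu .$$

With $\Lambda=|F'(\bar x)|$ we have $F(x)\le\Lambda(\bar x-x)$. Hence $\bar x-x(t)\ge e^{-\Lambda T}\int_0^th$, and so

$$Q\ge\tfrac12c_0\bar x^{-2}e^{-(\delta+\Lambda)T}H^2 .$$

Thus $\kappa=\sup H^2/(4Q)$, taken over nonzero admissible $h$, is finite and positive. It does not depend on $\varepsilon$, and $V_0\le\kappa\varepsilon^2$.

By (8), $Q(sh)\le s^2Q(h)$. For a fixed nonzero $h$ and small $\varepsilon$ we may take $s=\varepsilon H/(2Q)$, which gives $V_0\ge\varepsilon^2H^2/(4Q)$. It follows that $V_0/(\kappa\varepsilon^2)\to1$.

Now let $h$ be an optimal response to any nonnegative taxes with $V=V(n,m)\ge L$. The fleet's profit from $sh$ is $s\tilde A(s)$, where

$$\tilde A(s)=\int\Big(p_0-n-\frac{c_0+m}{x^s}\Big)h\,d\nu$$

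is concave by (8). Optimality of $s=1$ gives

$$V=\tilde A(1)\ge-\tilde A'(1)\ge\tilde A(0)-\tilde A(1)\ge Q .$$

So $Q\le V\le V_0\le\kappa\varepsilon^2$. The function $z\mapsto2\varepsilon\sqrt{\kappa z}-z$ increases on $[0,\kappa\varepsilon^2]$. The revenue therefore satisfies

$$\varepsilon H-Q-V\le2\varepsilon\sqrt{\kappa Q}-Q-V\le2\varepsilon\sqrt{\kappa V}-2V .$$

Since $V/V_0\in[\ell,1]$, the last expression is at most $(\chi(\ell)+o(1))V_0$, uniformly in the taxes. Together with part (a), this proves (b). ∎

We close with two examples, both with $L=0$.

*Example 5.1 (a constant effort tax alone guarantees no share of the rent).* Let $T>e^2$, and take

$$F(x)=x(1-x),\quad\delta=p_0=1,\quad x_0=c_0=e^{-T},\quad E_{\max}=1/T,\quad\tilde x=e^{-2}.$$

Every trajectory satisfies $x(t)\le e^{t-T}$. Under full effort,

$$\log x(t)=t-T-\int_0^tx-\frac tT\ge t-T-2 .$$

Full effort is therefore admissible, and $V_0\ge e^{-T}(e^{-2}-1/T)$.

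Under a tax $(0,m)$ with $m>0$, the fleet fishes only at nonnegative margin, hence only when $e^{t-T}\ge m$. It pays at most

$$\frac mT\int_{T+\log m}^\infty e^{-t}dt=\frac{e^{-T}}T\le\frac{V_0}{e^{-2}T-1}.$$

This share of the rent tends to zero as $T\to\infty$, although a constant catch tax collects at least $V_0/e$.

*Example 5.2 (concavity of $F$ cannot be replaced by positivity).* Take $T=c_0=1$, $p_0=2$, and $\delta=\tilde x=0$. For $0<\varepsilon<1$, set

$$\gamma(t)=\frac{\varepsilon}{1+\varepsilon-t},\qquad x^0(t)=\frac1{2-\gamma(t)}\in(\tfrac12,1].$$

Since $x^0$ has positive derivative, it is the unfished trajectory for some smooth $F$ with $F(0)=F(2)=0$ and $F>0$ on $(0,2)$.

Let $(n,m)\ne(0,0)$ be constant nonnegative taxes. Because $x\le x^0\le1$, a nonnegative margin at time $t$ requires $\gamma(t)\ge n+m$. This holds on a set of length at most $\varepsilon/(n+m)$. The fleet pays at a rate of at most $(n+m)E_{\max}$, so $R_c\le\varepsilon E_{\max}$.

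On the other hand, full effort shows that

$$\liminf_{E_{\max}\downarrow0}\frac{V_0}{E_{\max}}\ge\int_0^1x^0\gamma\,dt\ge\frac\varepsilon2\log\frac1\varepsilon .$$

Thus $R_c/V_0$ can be made arbitrarily small.
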